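# Identifying the mechanisms of regular Causal Event Models without faithfulness: joint causes, cycles and confounding within known blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that typed, timestamped events are generated by a Causal Event Model: each event is spontaneous or is triggered by one or several earlier events. Lemeire, Meganck, Zimmermann and Dhollander learn the graph of such a model under faithfulness and causal sufficiency. We drop faithfulness and weaken sufficiency. The types are divided into known blocks, and within a block the spontaneous events may be confounded, non-Poisson and non-stationary. We assume regularity: delays have densities, no mechanism is certain to fire by a finite time, spontaneous events have positive densities on the types that occur spontaneously, and every type occurs. We prove that the law of the sequence determines a mechanism, with its joint causes and delay distribution, whenever one of its causes lies outside the block of its effect or descends from a type outside that block. If every type can occur spontaneously, all other mechanisms can be removed without changing the law. Under causal sufficiency, only loops at types with no other parent remain undetermined. With bounded delays, uniform density bounds and recurring silent periods, one infinite sequence separates any two models that differ in a determined mechanism.

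## 1 Introduction

We observe events $(E_1,t_1),(E_2,t_2),\ldots$ with increasing timestamps and with types in a finite set $\mathcal D$ of size $d$. The record does not say which events are spontaneous, nor which events caused the others. We ask which of the generating mechanisms it determines.

Lemeire et al. [1] introduced the Causal Event Model (CEM) for this problem. It allows cycles, loops, joint causes and autocorrelated spontaneous events. Their main result [1, Theorem 3] states that the EPC algorithm finds the graph from an independence oracle. It assumes faithfulness and the absence of latent common causes, and the algorithm ranges over exponentially many conditioning sets.

We replace faithfulness by the regularity conditions (R1)–(R3) below, and we allow confounding inside known *blocks* of types. Call a mechanism *instrumented* if one of its causes lies outside the block of its effect, or is a descendant of a type outside that block. For regular models we prove the following.

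- **Main result (Theorem 2).** The law of the sequence determines every instrumented mechanism, including its set of causes, firing probability and delay distribution. No parameter values are exceptional, and no exclusion restriction is needed. The criterion is exact if every type can occur spontaneously, or if all blocks are single types.
- **Causal sufficiency (Theorem 1, Corollary 1).** Here $d(d-1)$ oracle tests give all edges between distinct types. The law determines every mechanism except a loop at a type with no other parent. If spontaneous events are known to be Poisson, there is no exception.
- **One sequence (Theorem 3).** With bounded delays and uniform bounds on the spontaneous densities, models with different instrumented mechanisms are mutually singular on the sequences with infinitely many silent periods.

Our tests condition on the whole past, whereas those of [1] condition on one episode. The results are therefore about the CEM, and not about the EPC algorithm itself.

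The idea of the proof is that an event which follows a large burst of possible causes was almost certainly triggered by one of them. It then carries no information about the confounders and acts like an event inserted by an experimenter. A burst of such events does the same for their effects, and so on along any directed path.

Section 2 defines the model and discusses earlier work. Section 3 computes the hazard of the next event, and Section 4 studies its response to bursts. Section 5 gives the independence test, Section 6 the main result, and Section 7 some examples.

## 2 Causal Event Model

An *event* is a pair $u=(A,t_u)$ with $A\in\mathcal D$ and $t_u>0$. A *configuration* is a finite set of events with distinct times. Densities and "almost every" (a.e.) refer to Lebesgue measure on the times, for each list of types. The empty configuration has measure one. A *cause set* is a nonempty configuration whose types are pairwise different.

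For each nonempty $S\subseteq\mathcal D$ and each $B\in\mathcal D$ there is a Borel *kernel* $h_{S\to B}:(0,\infty)^S\to[0,\infty)$. If the cause set $T$ has type set $S$ and $e=(B,t)$ is later than all of $T$, put
$$h(e;T)=h_{S\to B}\big((t-t_u)_{u\in T}\big).$$
If $e$ is not later than all of $T$, put $h(e;T)=0$. We write $T\leadsto e$ when $h(e;T)>0$.

The *mechanism* $S\to B$ is present if its kernel is not a.e. zero. Absent mechanisms have kernel zero. The graph has an edge $A\to B$ if some mechanism $S\to B$ with $A\in S$ is present. We allow $B\in S$.

The sequence starts empty at time 0. Whenever a cause set $T$ is complete, an independent draw is made for each type $B$. The draw produces at most one event $e$ of type $B$, with sub-probability density $h(e;T)$. This is how we make the joint mechanisms of [1, Section 2] precise. The probability that the draw has produced nothing by time $t$ is
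$$G_t(B;T)=1-\int_0^t h((B,s);T)\,ds .$$
No stability condition is imposed. A sequence is recorded up to its first accumulation point, if it has one.

The types are partitioned into *blocks*. The spontaneous sequences of different blocks are independent of each other and of the draws. Within a block they may share hidden causes, provided these are not affected by the observed events. Causal sufficiency is the case of one type per block. Merging blocks gives another valid description of the same model.

**Definition 1.** A CEM is *regular* if the following hold.

- **(R1)** $G_t(B;T)>0$ for all $B$, $T$ and finite $t$.
- **(R2)** For each block $K$ and each $n$, the first $n$ spontaneous events of $K$ have a density. Let $q^K_t(z)$ be the density for the spontaneous events of $K$ up to time $t$ to be exactly $z$. There is a set of *spontaneous types* such that $q_t^K(z)>0$ if and only if every event of $z$ has a spontaneous type.
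- **(R3)** Every type occurs with positive probability.

Condition (R1) holds if each draw has firing probability below one or an unbounded delay. Condition (R2) holds for Poisson processes with positive rates, for Weibull and gamma renewal processes, and for processes driven by common positive, locally integrable random rates. It permits types that never occur spontaneously.

We write $\beta(e\mid z)$ for the hazard that the next spontaneous event of a block is $e$, given its earlier spontaneous events $z$. We fix finite, jointly Borel versions of $q$ and $\beta$ for which (R2) holds everywhere. All models below are regular.

### 2.1 Related work

Local independence graphs [2] describe which histories enter the intensity of each type. Meek [3] learns them under faithfulness. Mogensen [4] shows that, with all processes observed, one test per ordered pair suffices if the graph is Markov and causally minimal. Our Algorithm 1 is his algorithm, and Theorem 1 proves its correctness for CEMs without assuming minimality. These graphs do not record joint causes, and in [4] they contain all loops by convention. With latent processes, local independence gives only an equivalence class [5]. Section 7 shows that Theorem 2 separates members of such a class.

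The closest model is that of Cüppers et al. [6], who prove identifiability results for single-cause triggering with Poisson noise and learn acyclic graphs. They also cover instantaneous effects, which we do not. Cornanguer et al. [7] treat events with durations, whose mechanisms may depend on ongoing events. Xu [8] adds joint triggers to Hawkes processes and reports the practical difficulty of separating them from pairwise effects.

For linear Hawkes processes, Jin and Huang [9] identify latent confounders under rank faithfulness, a common decay function and path conditions. Jung and Lee [10] allow a latent common signal and obtain generic local identification of integrated parameters for two and three types. Our result concerns a different model and needs the blocks to be given. It is global, holds for any number of types and recovers whole kernels.

Instrumental methods for point processes are due to Jiang et al. [11] and Mogensen [12]. Both exclude a direct effect of the instrument on the outcome. In Theorem 2, one outside type may act directly on every type of a block and still identify all mechanisms within it.

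We borrow three general ideas. Driving a variable to an extreme to remove selection is known as identification at infinity [13]. The use of a regressor to separate true dependence from hidden heterogeneity goes back at least to [14]. Our likelihood sums over genealogies, as in the cluster representation of [15], and uses the standard Janossy densities [16].

## 3 Independence relationships

### 3.1 Hazard of the next event

For an event $u$ of type $A$ and an event $e=(B,t)$, put
$$w_t(u;T)=\frac{h(u;T)}{G_t(A;T)},\qquad r(e;T)=w_t(e;T).$$
The function $r$ depends only on types and time differences. It determines the kernel, because $G_t(B;T)=\exp\big(-\int_0^t r((B,s);T)\,ds\big)$.

Let $V$ be a configuration and $Y\subseteq V$. An *explanation of $Y$ in $V$* is a pair $(z,\varphi)$ such that:

- $z\subseteq Y$ consists of events of spontaneous types;
- each $u\in Y\setminus z$ has a cause set $\varphi(u)\subseteq V$ with $\varphi(u)\leadsto u$;
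- different events of the same type have different cause sets.

We call $V$ *feasible* if it has an explanation in itself. Feasibility depends only on types and time differences. An explanation restricts to any subset of $Y$. If the types of $Y$ lie in a block $K$, the *weight* of an explanation at time $t$ is
$$q_t^K(z)\prod_{u\in Y\setminus z}w_t(u;\varphi(u))>0 .$$

From now on, a *pair* $(V,e)$ consists of a configuration and a later event $e=(B,t)$, and $K$ is the block of $B$. Sums over $T$ range over cause sets. Let $F\subseteq V$ contain all events whose type is outside $K$, and suppose that $V\setminus F$ has an explanation in $V$. Define
$$\lambda_F(e\mid V)=\sum_{T\subseteq V}r(e;T)+\mathbb E\Big[\beta(e\mid z)-\sum_{\substack{u\in V\setminus(F\cup z)\\ u\text{ of type }B}}r(e;\varphi(u))\Big].\tag{1}$$
The expectation is over the explanations of $V\setminus F$ in $V$, with probabilities proportional to their weights at time $t$. Thus the events of $F$ act as causes but need no explanation.

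**Lemma 1.** *The density for the events up to time $t$ to be exactly $V$ is*
$$p_t(V)=\prod_{T\subseteq V}\prod_{A\in\mathcal D}G_t(A;T)\;\prod_{\text{blocks }J}Z_t^J(V),\tag{2}$$
*where $Z_t^J(V)$ is the total weight of the explanations in $V$ of the events of block $J$. It is positive exactly for feasible $V$. For such $V$, the hazard $\lambda(e\mid V)$ of the next event is (1), with $F$ the set of events outside $K$.*

*Proof.* Split the outcome according to which events were spontaneous and which draw produced each of the others. These alternatives are the explanations of $V$, and they are chosen separately for each block. The spontaneous events contribute the product of the $q_t^J$. A used draw contributes its density $h$, and every other draw contributes $G_t$. Factoring out all the $G_t$ gives (2).

Now append $e$ to an explanation. If $e$ is spontaneous, the density is multiplied by $\beta(e\mid z)$. If it comes from a cause set $T$ not yet used for type $B$, the density is multiplied by $r(e;T)$. Sum these contributions and divide by (2). The other blocks cancel, which leaves (1). ∎

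In particular, the law of the sequence determines feasibility and $\lambda$, up to null sets.

### 3.2 Conditional independence

We use local independence [2] given all other types. For $A\ne B$, we say that $B$ is *locally independent* of $A$ if there is a Borel function $g$ such that
$$\lambda(e\mid V)=g(e,V_{-A})$$
for a.e. pair with $V$ feasible and $e$ of type $B$. Here $V_{-A}$ is $V$ without its events of type $A$.

## 4 Causation implies correlation

### 4.1 Response to a burst

Let $V$ be feasible, let $F$ be as in (1), and let $v\in F$. Replace $v$ by $m\ge1$ labelled copies with the same timestamp, all placed in $F$. Formula (1) still makes sense, and we call its value $\Lambda(m)$. A cause set contains at most one of the copies.

Let $C$ be the set of $u\in V\setminus F$ such that $T\leadsto u$ for some $T\subseteq V$ containing $v$. With sums over $T\subseteq V$, put
$$\rho=\sum_{T\ni v}r(e;T),\qquad
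\kappa=\sum_{\substack{u\in C\\ u\text{ of type }B}}\frac{\sum_{T\ni v}w_t(u;T)\,r(e;T)}{\sum_{T\ni v}w_t(u;T)} .$$

**Lemma 2.** *Let $a$ be the number of events of $V$ later than $v$. Then $\Lambda(m)=N(m)/Z(m)$, where $N$ and $Z$ are polynomials of degrees at most $a+1$ and $a$, and $Z(m)>0$ for integers $m\ge1$. As $m\to\infty$,*
$$\Lambda(m)=(m-1)\rho+\lambda_{F\cup C}(e\mid V)-\kappa+o(1).\tag{3}$$

*Proof.* The copies increase the first sum in (1) by $(m-1)\rho$.

For the expectation, group the explanations by identifying all copies with $v$. A group is described by a pair $(z,\varphi)$ as before, except that a cause set containing $v$ may be used repeatedly for the same type. If it is used $k$ times for one type, the copies can be chosen in $m(m-1)\cdots(m-k+1)$ ways. The size of the group is therefore a monic polynomial in $m$. Its degree is the number of $u$ with $v\in\varphi(u)$, which is at most $|C|\le a$. The weight and the bracket in (1) are constant on the group and do not depend on $m$.

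Let $Z(m)$ be the total weight. Then $Z(m)\ge Z(1)>0$, and the first claim follows.

A group has degree $|C|$ exactly when every $u\in C$ receives a cause set containing $v$. These choices do not constrain each other. The rest of the group's description is an arbitrary explanation of $V\setminus(F\cup C)$ in $V$. Such explanations exist by feasibility, and by the definition of $C$ they use no cause set containing $v$.

Only the groups of degree $|C|$ survive as $m\to\infty$, and their weights factorize. In the limit, each $u\in C$ chooses $T\ni v$ with probability proportional to $w_t(u;T)$, which contributes $-\kappa$. The remaining explanation has the distribution that defines $\lambda_{F\cup C}$. ∎

### 4.2 Bursts with distinct timestamps

Equal timestamps have probability zero, and the kernels need not be continuous. The next lemma connects $\Lambda(m)$ to configurations with distinct times.

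**Lemma 3.** *Fix $m\ge1$ and a null set $\mathcal N$ of pairs. For a.e. pair $(V,e)$ and every $v\in V$ there are configurations $V_n$, obtained by adding $m-1$ events of the type of $v$ at times tending to $t_v$, with the following properties.*

1. *$(V_n,e)\notin\mathcal N$.*
2. *Replacing $v$ by any one added event changes no relation $T\leadsto u$ in $V\cup\{e\}$, including those with $u=v$.*
3. *If $V$ is feasible, $F$ is as in (1) and $v\in F$, then $\lambda_{F_n}(e\mid V_n)\to\Lambda(m)$, where $F_n=F\cup(V_n\setminus V)$.*

*The same $V_n$ can be used for two given models.*

*Proof.* Fix the list of types and the position of $v$; there are countably many choices. For $\delta\in\mathbb R^{m-1}$, let $V^\delta$ have added events at the times $t_v+\delta_j$. The map $(V,e,\delta)\mapsto(V^\delta,e)$ is a linear bijection of the time coordinates. By Fubini's theorem we can choose $\delta_n\to0$, with distinct nonzero entries, such that $(V^{\delta_n},e)\notin\mathcal N$ for all $n$ and a.e. $(V,e)$.

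Consider the finitely many Borel functions $w_t(u;T)$ and $\mathbf 1\{T\leadsto u\}$ of $(V,e)$, for $u\in V\cup\{e\}$, $T\subseteq V$ and both models. Translation is continuous for local convergence in measure. Along a subsequence, each of these functions, with $t_v$ shifted by any entry of $\delta_n$, therefore converges a.e. to its unshifted value. The indicators are then eventually constant. Discarding finitely many terms gives 1 and 2.

By 2, the explanations of $V\setminus F$ in $V_n$ correspond exactly to those with $m$ labelled copies. The factors $w_t$ and $r$ converge. The functions $q$ and $\beta$ are evaluated only on subsets of $V\setminus F$, which does not move. This gives 3. ∎

### 4.3 Feasible bursts

A burst of a type that is not spontaneous needs enough unused causes.

**Definition 2.** Fix a block $K$. A *path* in $V$ is a list $(v_1,\ldots,v_l)$, $l\ge0$, of events of $V$ with distinct types, such that $v_1$ is outside $K$, the others are in $K$, and for each $i\ge2$ there is $T\subseteq V$ with $v_{i-1}\in T$ and $T\leadsto v_i$.

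Let $a_i$ be the number of events of $V$ later than $v_i$. The path is *supplied* if $V$ has an explanation with the following property. For each $v_i$ whose type is not spontaneous, at least $3^{l-i+1}(a_i+1)$ cause sets $T\subseteq V$ with $T\leadsto v_i$ are unused for that type.

The empty path is supplied exactly when $V$ is feasible.

**Lemma 4.** *Let $(v_1,\ldots,v_l)$, $l\ge1$, be supplied in $V$. Let $V_n$ be as in Lemma 3, with $v=v_l$ and $m\le2a_l+2$. Then $(v_1,\ldots,v_{l-1})$ is supplied in $V_n$.*

*Proof.* If the type of $v_l$ is spontaneous, declare the added events spontaneous. Otherwise give each its own unused cause set. This is possible by property 2 of Lemma 3, because $m-1\le3(a_l+1)$. The types on the path are distinct, so the other $v_i$ lose no unused cause sets. For $i<l$, the number $a_i+1$ grows to at most $a_i+m\le3(a_i+1)$, while the required power of 3 drops by one. ∎

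**Lemma 5.** *Let $A_1\to\cdots\to A_l$, $l\ge1$, be a directed path of distinct types with $A_1\notin K$ and $A_2,\ldots,A_l\in K$. Let $S\ni A_l$. There is a number $L$ such that, for each cause set $X$ with type set $S$ and all times above $L$, there is a set $\mathcal W(X)$ of configurations with these properties.*

1. *$\mathcal W(X)$ has positive measure and depends measurably on $X$. Its members have a fixed list of types and precede the last event of $X$.*
2. *Let $x$ be the event of type $A_l$ in $X$. If $W\in\mathcal W(X)$ and $x\in X'\subseteq X$, then $W\cup X'$ contains a supplied path of types $A_1,\ldots,A_l$ that ends in $x$.*

*Proof.* By (R3) and Lemma 1, the feasible configurations ending in a given type $E$ have positive measure. Measure their times relative to the last event and delete that event. By Fubini's theorem we obtain a bounded set of positive measure of relative configurations, with a fixed and possibly empty list of types. Call them *ancestries* for $E$.

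An ancestry placed before a sufficiently late event $u$ of type $E$ is feasible both with and without $u$. If $E$ is not spontaneous, the ancestry alone has an explanation that leaves some $T\leadsto u$ unused for $E$.

Starting from $X$ and $v_l=x$, add fresh events in three steps.

1. For $i=l,\ldots,2$, take a mechanism into $A_i$ with $A_{i-1}$ among its causes. Place a cause set for it before $v_i$, with delays in a bounded set of positive measure on which the kernel is positive. Let $v_{i-1}$ be its event of type $A_{i-1}$.
2. Attach one ancestry to each event of $X$ and to each event from step 1.
3. For $i=l,\ldots,1$, if $A_i$ is not spontaneous, attach $3^{l-i+1}(n_i+1)$ further ancestries to $v_i$. Here $n_i$ is the number of events present just before these ancestries are added.

Let $W$ consist of all added events. Everything added from stage $i$ of step 3 onward precedes $v_i$, so $a_i\le n_i$. The ancestries are disjoint, so their explanations combine into an explanation of $W\cup X'$. Those from step 3 provide the required unused cause sets.

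All relative times range over bounded sets of positive measure that do not depend on $X$. The times of $W$ are obtained from them by a triangular affine bijection. Remove the null set of ties, and take $L$ large enough to make all times positive. ∎

## 5 Independence test

**Algorithm 1** (edges between distinct types, as in [4]).

> Given: the types $\mathcal D$ and an oracle for local independence.
>
> 1. Start with the empty graph on $\mathcal D$.
> 2. For each ordered pair $A\ne B$, add $A\to B$ unless $B$ is locally independent of $A$.

**Theorem 1.** *In a regular CEM, let $\{B\}$ be a block and let $A\neq B$. Then $B$ is locally independent of $A$ if and only if there is no edge $A\to B$. Under causal sufficiency, Algorithm 1 therefore returns exactly the edges between distinct types, using $d(d-1)$ tests.*

*Proof.* Without the edge, formula (1) for $K=\{B\}$ does not involve events of type $A$.

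Conversely, suppose that $S\to B$ is present, that $A\in S$, and that $B$ is locally independent of $A$. Lemma 5 with $l=1$ gives a set of positive measure of pairs $(V,e)=(W\cup X,e)$ such that $r(e;X)>0$ and the path $(x)$ is supplied. Take $v=x$, and let $F$ be the set of events not of type $B$.

For $m\le2a+2$, the configurations $V_n$ of Lemma 3 are feasible by Lemma 4. They differ from $V$ only in events of type $A$. Taking $\mathcal N$ to be the exceptional set for local independence, we get $\Lambda(m)=\Lambda(1)$ for these $m$ and a.e. such pair.

The polynomial $N-\Lambda(1)Z$ has degree at most $a+1$ and at least $a+2$ roots. So $\Lambda$ is constant. This contradicts (3), since $\rho\ge r(e;X)>0$. ∎

## 6 Causal structure learning

### 6.1 Learning from the law of the sequence

**Definition 3.** A type is *reachable* for a block $K$ if it lies outside $K$, or if a directed path leads to it from a type outside $K$. A mechanism $S\to B$ is *instrumented* if $S$ contains a type that is reachable for the block of $B$. Otherwise it is *enclosed*.

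**Theorem 2.** *Let $M$ and $M'$ be regular CEMs on $\mathcal D$.*

*(a) If they have the same law and $K$ is a block of both, then they have the same instrumented mechanisms into $K$, with a.e. equal kernels.*

*(b) Suppose that the effect of every enclosed mechanism of $M$ has a spontaneous type. Then there is a regular CEM with the same blocks and law as $M$ whose mechanisms are exactly the instrumented mechanisms of $M$. It has no enclosed mechanisms.*

*(c) If $M$ and $M'$ have the same blocks, the same law and no enclosed mechanisms, then all their kernels agree a.e. and their spontaneous events have the same law.*

*In particular, if every type is spontaneous, a mechanism of $M$ is shared by all regular CEMs with the same blocks and law if and only if it is instrumented.*

For (a) we need one more lemma. Fix $M$, $M'$ and $K$ as in (a), and mark the quantities of $M'$ with a prime. Let $U$ be the set of types $A$ such that
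$$h_{S\to B}=h'_{S\to B}\ \text{ a.e.}\qquad\text{for all }S\ni A\text{ and }B\in K .$$
We may take these kernels to be equal everywhere, since a change on a null set does not affect the law.

Paths and the relation $\leadsto$ refer to $M$. For a path $\sigma$ in $V$, let $F(\sigma)$ consist of the events outside $K$, together with all $u\in V$ such that $T\leadsto u$ for some $T\subseteq V$ that meets $\sigma$.

**Lemma 6.** *For a.e. pair $(V,e)$ with $e$ in block $K$, and every supplied path $\sigma=(v_1,\ldots,v_l)$ in $V$, the following hold.*

*(i) If $l\ge1$ and the types of $v_1,\ldots,v_{l-1}$ are in $U$, then*
$$\sum_{T\subseteq V,\ T\ni v_l}\big(r(e;T)-r'(e;T)\big)=0.\tag{4}$$

*(ii) If the types of $v_1,\ldots,v_l$ are all in $U$, then $\lambda_{F(\sigma)}(e\mid V)=\lambda'_{F(\sigma)}(e\mid V)$.*

*Proof.* By Lemma 1, a.e. configuration that is feasible in $M$ is feasible in $M'$, so all terms are defined. We use induction on $l$. For $l=0$, claim (ii) says that the two hazards agree, which holds because the laws agree.

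Let $l\ge1$, and suppose that the types of $\sigma^-=(v_1,\ldots,v_{l-1})$ are in $U$. Put $F=F(\sigma^-)$, $v=v_l$ and $a=a_l$. Then $v\in F$. For $1\le m\le2a+2$, apply Lemma 3 to both models, with $\mathcal N$ the exceptional set of (ii) for length $l-1$. By Lemma 4, $\sigma^-$ is supplied in $V_n$.

We check that the set $F(\sigma^-)$ computed in $V_n$ is $F_n$. It contains $F$. It contains the added events, either because they are outside $K$ or by property 2 of Lemma 3. It contains no $u\in V\setminus F$. Indeed, a cause set witnessing membership would contain at most one added event, and replacing that event by $v$ would give a witness in $V$.

The induction hypothesis now gives $\lambda_{F_n}(e\mid V_n)=\lambda'_{F_n}(e\mid V_n)$. In the limit,
$$\Lambda(m)=\Lambda'(m)\qquad(m=1,\ldots,2a+2).$$
By Lemma 2, the polynomial $NZ'-N'Z$ has degree at most $2a+1$, so it vanishes identically. Hence $\Lambda(m)=\Lambda'(m)$ for all $m\ge1$, even when a burst of that size is not feasible.

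Comparing slopes in (3) gives $\rho=\rho'$, which is (i).

Suppose that the type of $v$ is also in $U$. The set $C$ and the number $\kappa$ involve only kernels into $K$ that have this type among their causes. So $C=C'$ and $\kappa=\kappa'$. Comparing constant terms in (3) gives $\lambda_{F\cup C}(e\mid V)=\lambda'_{F\cup C}(e\mid V)$. Since $F\cup C=F(\sigma)$, this is (ii). ∎

*Proof of Theorem 2.* (a) We show that every type $A$ that is reachable for $K$ in $M$ belongs to $U$. Take a shortest path $A_1\to\cdots\to A_l=A$ with $A_1\notin K$. Its types are distinct, and $A_2,\ldots,A_l\in K$. By induction on $l$ we may assume that $A_1,\ldots,A_{l-1}\in U$.

Suppose that $A\notin U$, and write $\Delta=r-r'$. Since $r$ determines the kernel, there are $B\in K$ and $S\ni A$ for which $\Delta$ is not a.e. zero. For this $B$, choose such an $S$ maximal under inclusion.

Apply Lemma 5. For a.e. $(X,e,W)$ with $W\in\mathcal W(X)$ and with $e$ of type $B$ later than $X$, equation (4) holds in all the configurations $W\cup X'$ with $x\in X'\subseteq X$. Inclusion–exclusion gives
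$$0=\sum_{X':\,x\in X'\subseteq X}(-1)^{|X\setminus X'|}\sum_{T:\,x\in T\subseteq W\cup X'}\Delta(e;T)=\sum_{T:\,X\subseteq T\subseteq W\cup X}\Delta(e;T).$$
A cause set strictly containing $X$ has a type set strictly containing $S$. Its term therefore vanishes a.e., by maximality. As $\mathcal W(X)$ has positive measure, we get $\Delta(e;X)=0$ for a.e. $(X,e)$ with times above $L$. But $\Delta$ depends only on time differences, so it vanishes a.e. This is a contradiction, and $A\in U$.

Every edge of the path above starts in $U$ and ends in $K$, so it is also an edge of $M'$. Thus $A$ is reachable in $M'$. By symmetry the two models have the same reachable types, and (a) follows.

(b) Let $K_0$ be the set of types that are not reachable for the block $K$. The enclosed mechanisms into $K$ are those whose causes all lie in $K_0$. Every mechanism into $K_0$ is enclosed, because otherwise its effect would be reachable.

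Run block $K$ with its spontaneous events and its enclosed mechanisms only. This produces all events of $K_0$, and hence all effects of enclosed mechanisms, exactly as in $M$. Declare its output to be the new spontaneous sequence of $K$. These sequences are independent across blocks and independent of the draws of the instrumented mechanisms. Adding those mechanisms reproduces the sequence of $M$.

By Lemma 1, whose proof does not use (R3), the new spontaneous sequences have densities. By (2), these are positive on configurations of spontaneous types. No other type appears in them, by the hypothesis of (b). So (R2) holds, and (R1) and (R3) are inherited. Shortest paths into a block use only instrumented mechanisms, so the remaining mechanisms are still instrumented.

(c) All kernels agree by (a). Let $q_t$ be the product of the spontaneous densities of the blocks. After division by the factors $G_t$, equation (2) has right-hand side
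$$q_t(V)+\sum_{z\subsetneq V}c_t(z,V)\,q_t(z),$$
where the coefficients depend only on the kernels. Induction on $|V|$ gives $q_t=q'_t$ a.e. ∎

**Corollary 1.** *Among causally sufficient regular CEMs, the law determines all mechanisms and their kernels, except loops $\{B\}\to B$ at types $B$ with no other parent. Those loops can always be absorbed into the spontaneous events. Among such CEMs with Poisson spontaneous events, possibly with time-varying rates, the law determines every mechanism.*

*Proof.* With one type per block, the stated loops are exactly the enclosed mechanisms. A type with no other parent is spontaneous, by (R3). So Theorem 2(a) and (b) apply.

In the Poisson case, $\beta(e\mid z)$ does not depend on $z$. For events $u$ and $e$ of such a type, (1) then gives $r(e;\{u\})=\lambda(e\mid\{u\})-\lambda(e\mid\emptyset)$. ∎

### 6.2 Learning from one sequence

The law of a non-stationary process cannot in general be recovered from one realization. The instrumented mechanisms can still be told apart, under two further conditions. Fix $\tau>0$, and call an integer $k\ge\tau$ *silent* for a sequence if it has no event in $(k-\tau,k]$.

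- **(S1)** $h(e;T)=0$ whenever an event of $T$ precedes $e$ by more than $\tau$.
- **(S2)** The spontaneous sequences have no accumulation points. For each block and each integer $n\ge1$ there are integrable functions $g_n\le\bar g_n$ on the block's configurations in $(0,n]$, with $g_n>0$ on those of spontaneous types, such that the following holds. Given the block's spontaneous past up to any $k$ that is silent for that past, the density of its spontaneous events in $(k,k+n]$, shifted back by $k$, lies between $g_n$ and $\bar g_n$.

For example, (S2) holds if the hazards $\beta$ of the spontaneous types lie between two positive constants, however long their memory. Let $\mathcal S$ be the set of sequences with no accumulation point and infinitely many silent integers.

**Theorem 3.** *Let $M$ and $M'$ be regular CEMs with the same blocks, both satisfying (S1) and (S2). If their instrumented mechanisms or the kernels of these mechanisms differ, then their laws $\mathbb P$ and $\mathbb P'$, restricted to $\mathcal S$, are mutually singular.*

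*Proof.* Otherwise there is a probability measure $\mathbb Q$ on $\mathcal S$ with $\mathbb Q\ll\mathbb P$ and $\mathbb Q\ll\mathbb P'$.

The Blackwell–Dubins theorem [17] states that if $\mathbb Q\ll\mathbb P$ on a countable product of standard Borel spaces, then the total variation distance between their conditional laws given the first $k$ coordinates tends to zero $\mathbb Q$-almost surely. Apply it to $\mathbb P$ and to $\mathbb P'$, with the records of unit time intervals as coordinates. Along $\mathbb Q$-almost every sequence, the distance between the conditional laws of the future under $\mathbb P$ and $\mathbb P'$ tends to zero. Fix such a sequence in $\mathcal S$, outside the null sets where Lemma 1 or (S2) fails.

Let $k$ be silent. By (S1), no cause set containing an event from before time $k$ can fire after $k$. By the factorization in Lemma 1, the future spontaneous events of different blocks are conditionally independent. For each block, their conditional density is a mixture, over the explanations $(z,\varphi)$ of its past, of the densities given $z$. The integer $k$ is silent for each such $z$, so the mixture obeys the bounds of (S2). The shifted future is thus generated by a CEM with the original kernels and with spontaneous densities between $g_n$ and $\bar g_n$.

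The functions between $g_n$ and $\bar g_n$ form a weakly sequentially compact subset of $L^1$, by the Dunford–Pettis theorem. Choose a subsequence of silent integers along which the densities converge weakly, for every $n$, every block and both models. The limits are consistent probability densities that obey the same bounds and vanish on the same types. With the original kernels, they define two regular CEMs. Here (R3) persists because feasibility is unchanged.

The products of the densities over the blocks also converge weakly, since they are dominated and their integrals over product sets converge. The probability of any outcome determined by time $n$ is the integral of such a product against a fixed function with values in $[0,1]$. These probabilities therefore converge to those of the limit models. The two limit models have the same law, which contradicts Theorem 2(a). ∎

Consequently, for any countable family of such models with common blocks, there is a rule that almost surely returns the correct instrumented mechanisms whenever the observed sequence lies in $\mathcal S$.

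If the graph is acyclic and the hazards $\beta$ are bounded, then $\mathcal S$ has probability one. There are then no accumulation points, stretches of length $d\tau$ without spontaneous events end at infinitely many integers, and each such integer is silent.

## 7 Examples and Evaluation

**An instrument without an exclusion restriction.** Take the blocks $\{I\}$ and $\{A,B\}$. Let all types be spontaneous, let all mechanisms have a single cause, and let $I\to A$ and $I\to B$ be present. We ask whether $A\to B$ is present.

In the mixed graphs of [5], with loops and with $A\leftrightarrow B$ for the confounding, this edge changes no separation statement. Every node already has an edge with a head at $A$ and an edge with a head at $B$. A walk from $A$ or $B$ into $I$ can be open exactly when $I$ is not conditioned on.

Theorem 2 nevertheless determines the edge and its kernel. Take an event $i$ of type $I$, an event $u$ of type $A$ with $\{i\}\leadsto u$, and a later event $e=(B,t)$. After $m$ copies of $i$, formula (1) shows that adding $u$ changes the hazard of $e$ by
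$$r(e;\{u\})+\big(\beta(e\mid\{u\})-\beta(e\mid\emptyset)\big)\,\frac{q_t(\{u\})}{q_t(\{u\})+m\,w_t(u;\{i\})\,q_t(\emptyset)},$$
where $q_t$ is the spontaneous density of $\{A,B\}$. The first term is the causal effect. The second is the confounding bias, and it tends to zero as $m$ grows.

**Joint causes.** The mechanism $\{A,C\}\to B$ has the same graph as the two mechanisms $\{A\}\to B$ and $\{C\}\to B$. Under causal sufficiency, Corollary 1 distinguishes these cases. It also recovers all three kernels when the three mechanisms act together.

**Almost deterministic delays.** In the chain $X\to Y\to Z$ simulated in [1], only $X$ is spontaneous and each mechanism fires with probability 0.8. The authors attribute the difficulty of learning it at small delay variance to violations of faithfulness. With the Gaussian delays restricted to positive values, this model is regular for every positive variance.

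**Some regularity is needed.** Suppose that every $A$ is followed by a $C$ exactly one time unit later, and that $C$ has no other source. Then $A\to B$ with delay 2 and $C\to B$ with delay 1 give the same law.

## 8 Conclusions

In a regular Causal Event Model with known blocks, the law of the sequence determines every instrumented mechanism. This holds with joint causes, cycles and confounded non-Poisson spontaneous events, and it needs no faithfulness. The criterion is exact under causal sufficiency, and also when all types can occur spontaneously.

These are identification results, and we prove no finite-sample rates. They do not cover hidden types that are themselves caused by observed events, mechanisms that are certain to fire before a deadline, or spontaneous processes with a strict refractory period.
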